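# Generalization in quantum machine learning from fewer training data than parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational quantum model is useful only if its performance on the training set carries over to new data. Caro et al. proved that a circuit with $T$ trainable $\kappa$-qubit channels, trained on $N$ examples, has generalization error $O(\sqrt{16^\kappa T\log T/N})$. The factor $16^\kappa$ counts the parameters of a channel. We replace it by its square root, $4^\kappa$, and prove a lower bound that matches simultaneously in $\kappa$, $T$ and $N$ for large $T\ge 2^{(1+\epsilon)\kappa}$. If each channel is used $M$ times, our factor is $4^\kappa\min\{M,4^\kappa\}$, and some polynomial dependence on $M$ is unavoidable. We also remove the additive term, constant in $N$, from their optimization-dependent bound. The main tool is an exact simulation of a channel from two Gaussian Kraus operators and a few copies of its Choi state.

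## I. Introduction

Learning theory asks how many examples are needed before a small training error predicts a small error on unseen data. The most common answer is a parameter count: about one example per trainable parameter suffices.

For quantum machine learning (QML), Caro et al. [1] established this answer in great generality. Their models contain arbitrary fixed gates and $T$ trainable channels on $\kappa$ qubits each. Their bound on the generalization error has order $\sqrt{16^\kappa T\log T/N}$, and $16^\kappa$ becomes $4^\kappa$ for unitary gates. A lower bound reported in Ref. [2] shows that the dependence on $T$ and $N$ is optimal for two-qubit gates.

The dependence on the size of the gates has remained open. It matters when the trainable unit is a block with ancillas, measurements or resets, such as a recovery operation or a layer of a dissipative quantum neural network [3]. When $\kappa$ is logarithmic in the number of qubits, this dependence affects the degree of the polynomial sample complexity. Parameter counting suggests that a general channel requires $4^\kappa$ times as much data as a unitary.

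In this work we show that it does not. Arbitrary trainable channels obey the bound $\sqrt{4^\kappa T\log T/N}$, with an explicit constant and no extra logarithm. We prove that this rate is optimal once $T$ is slightly larger than $2^\kappa$. The full parameter count becomes relevant only when a channel is reused many times.

We also strengthen the bound of Ref. [1] that accounts for the optimization. That bound adds the total displacement of the less active gates to the error, and more data do not reduce this term. We show that the term can be deleted whenever it is at most one, which covers the range in which the earlier bound is informative. This improvement is unbounded even for two-qubit gates.

## II. Results

### A. Framework

We use the setting of Ref. [1]. A quantum machine learning model (QMLM) is a circuit $\mathcal E_\alpha$ with $T$ trainable channels $\alpha=(\mathcal E_1,\dots,\mathcal E_T)$ and any number of fixed channels of any size. Each trainable channel acts on $\kappa$ qubits and occurs at most $M$ times. The model is *basic* if $M=1$. We write
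$$d=2^\kappa .$$
An example $z=(x,y)$ has loss
$$\ell(\alpha;z)=\operatorname{Tr}\big[O_z\,(\mathcal E_\alpha\otimes\mathrm{id})(\rho(x))\big],\qquad \|O_z\|\le C_{\rm loss},$$
where $O_z$ is Hermitian and all systems are finite dimensional. Given independent examples $z_1,\dots,z_N$ from a distribution $P$, the generalization error is
$$\operatorname{gen}(\alpha)=\mathbb E_{z\sim P}\,\ell(\alpha;z)-\frac1N\sum_{i=1}^N\ell(\alpha;z_i).$$

Our upper bounds hold simultaneously for all choices of the channels. They therefore cover every parameterization and every training algorithm.

For lower bounds, let $\operatorname{Gen}(T,M,\kappa,N)$ be the supremum of $\mathbb E\sup_\alpha\operatorname{gen}(\alpha)$ over all $P$ and all such models with $C_{\rm loss}\le1$, on any number of qubits. Logarithms are natural. The symbols $C$ and $c$ denote positive absolute constants, which in particular do not depend on $\kappa$.

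### B. Analytical Results

We start with channels that are used once.

**Theorem 1 (Basic QMLM).** *For every basic QMLM and every $P$, with probability at least $1-\delta$,*
$$\sup_\alpha|\operatorname{gen}(\alpha)|\le C_{\rm loss}\left(14\sqrt{\frac{d^2\,T\log(6T)}{N}}+\sqrt{\frac{2\log(2/\delta)}{N}}\right).$$

**Remark 1.** The model has $T(d^4-d^2)$ real parameters. At fixed $\delta$ and $C_{\rm loss}$, error $\varepsilon$ is nevertheless reached with $O(d^2T\log(2T)/\varepsilon^2)$ examples. The bound of Ref. [1] requires $d^2$ times as many.

The rate cannot be improved further, even for unitary gates.

**Theorem 2 (Optimality for basic QMLMs).** *For each $\beta\in(0,1)$ there are $c_\beta>0$ and $T_\beta$ such that, for all $\kappa\ge3$, $T\ge T_\beta$ and $N\ge1$,*
$$\operatorname{Gen}(T,1,\kappa,N)\ge c_\beta\min\left\{1,\sqrt{\frac{d\,\min\{d,T^\beta\}\,T\log T}{N}}\right\}.$$
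*The lower bound is attained by empirical risk minimization over unitary gates.*

Thus, for fixed $\epsilon>0$, all $\kappa\ge3$ and all sufficiently large $T\ge d^{1+\epsilon}$,
$$\operatorname{Gen}(T,1,\kappa,N)=\Theta\left(\min\left\{1,\sqrt{\frac{4^\kappa\,T\log T}{N}}\right\}\right),$$
with constants that depend only on $\epsilon$.

Next we allow gates to be reused. This includes running $M$ copies of a basic model and processing their outputs jointly.

**Theorem 3 (Gate-sharing QMLM).**

*(a) For every QMLM and every $P$, with probability at least $1-\delta$,*
$$\sup_\alpha|\operatorname{gen}(\alpha)|\le C\,C_{\rm loss}\sqrt{\frac{d^2\min\{M,d^2\}\,T\log(2MT)+\log(2/\delta)}{N}}.$$

*(b) For all $T,\kappa,N\ge1$ and $M\ge6\kappa$,*
$$\operatorname{Gen}(T,M,\kappa,N)\ge c\min\left\{1,\sqrt{\frac{T\min\{dM/\kappa,\;d^4\}}{N}}\right\}.$$

By part (b), the factor $d^4$ is necessary once $M\ge\kappa d^3$. Hence no bound that depends only logarithmically on $M$, as the covering bound of Ref. [1] does, can yield Theorem 1.

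Finally we take the optimization into account. Fix reference channels $\mathcal E_t^0$ independently of the data, for instance the initialization. Let $\Delta_1\ge\dots\ge\Delta_T$ be the distances $\|\mathcal E_t-\mathcal E_t^0\|_\diamond$ in decreasing order.

**Theorem 4 (Gate-sharing QMLM under optimization).** *With probability at least $1-\delta$, for all $\alpha$ and all $K\in\{1,\dots,T\}$ such that $\sum_{k>K}M\Delta_k\le1$,*
$$|\operatorname{gen}(\alpha)|\le C\,C_{\rm loss}\sqrt{\frac{d^2\min\{M,d^2\}\,K\log(2MT)+\log(2/\delta)}{N}}.$$

The corresponding bound in Ref. [1] has order $\sqrt{d^4K\log(MT)/N}+\sum_{k>K}M\Delta_k$. To compare the two, fix $\kappa$ and suppose that $K\ll T$ gates move freely while every other gate moves by $1/(MT)$. The earlier bound, even with the best cutoff, is small only for $N\gtrsim T\log(MT)$. Theorem 4 needs only $N\gtrsim K\log(MT)$.

## III. Discussion

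### A. Impact on specific applications

Suppose that the trainable gates of a circuit fall into $T$ blocks. Each block acts on $\kappa$ data qubits and on its own ancillas, which it prepares and then discards. Each block is a $\kappa$-qubit channel, so Theorem 1 applies regardless of the number of gates, ancillas and measurements inside it. Layered dissipative networks and blockwise trainable decoders have this form.

A block that can implement every channel needs $\Omega(16^\kappa)$ trainable two-qubit gates, by dimension counting. It contributes only $O(4^\kappa\log T)$ to the sample size. Caro et al. ask when models with exponentially many trainable gates can generalize. Block circuits give a partial answer, since for every data distribution they need far fewer examples than they have gates or independent parameters.

### B. Related work on generalization

Uniform bounds for variational circuits have mostly come from covering numbers or the pseudo-dimension [1, 4, 5], which count parameters. Norm-based and PAC-Bayesian bounds [6–8] can be smaller for favorable parameter values. To our knowledge, no earlier result gives the factor $4^\kappa$ for arbitrary channels in arbitrary circuits. Appendix A gives details and credits the techniques we use.

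### C. Limitations and future outlook

At fixed $\kappa$, Theorem 1 changes only the constant of Ref. [1], and by Ref. [2] nothing more is possible there. The asymptotic gain at fixed $\kappa$ is Theorem 4.

Two ranges remain unresolved. For intermediate $M$, our upper and lower bounds on the sample size differ by up to a factor $d$, apart from logarithms. For $T$ well below $d$, Theorems 1 and 2 do not match. Some condition on $T$ is needed for optimality, because a single channel requires only $O(d\log d)$ examples (Remark C.1).

## IV. Methods

### A. Analytical methods

The following statement contains the rates of all our upper bounds and also lets training select the architecture. It is the counterpart of the main theorem of Ref. [1].

**Theorem 5 (Mother theorem).** *For each $T\ge1$, fix $G_T$ architectures with $T$ trainable $\kappa$-qubit channels. Each architecture has its own reuse bound $M$ and its own reference channels. With probability at least $1-\delta$, for every architecture, every $\alpha$, and every $K\in\{1,\dots,T\}$ such that $\sum_{k>K}M\Delta_k\le1$,*
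$$|\operatorname{gen}(\alpha)|\le C\,C_{\rm loss}\sqrt{\frac{d^2\min\{M,d^2\}\,K\log(2MT)+\log(2G_T/\delta)}{N}}.$$

A single architecture gives Theorem 4. Taking $K=T$ then gives Theorem 3(a), and taking also $M=1$ gives the rate of Theorem 1. We outline the argument here and give full proofs in Appendix C.

Think of a sender who knows $\alpha$ and a decoder who knows $z$. If a short message lets the decoder produce a bounded, unbiased estimate of $\ell(\alpha;z)$, then the model generalizes. The decoder need not be efficient, and it need not apply the channels physically. Ours stores the amplitudes of a pure state and updates them nonlinearly, as in a quantum trajectory.

A Gaussian combination of the Kraus operators of a channel has only $d^2$ entries. Applied to the stored vector, it gives the correct output state on average, but with a random norm. These norms multiply along the circuit and can cause exponentially large fluctuations.

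We eliminate the fluctuations by sending two Gaussian operators and some copies of the Choi state. The decoder uses the copies to sample one measurement outcome of the true output state. That outcome selects a linear combination of the two operators, and the resulting *normalized* vector is exactly unbiased.

Depolarizing each gate at a rate of order $1/(MT)$ bounds the information in a Gaussian operator by $O(d^2\log(2MT))$. The decoder cancels this noise with signed weights, at a constant total cost. A second signed expansion, around the reference channels, handles the gates that moved little.

---

# Supplementary Information

## Appendix A: Related Work

### 1. Related Work on Generalization Bounds for Quantum Machine Learning

The closest work is Ref. [1]. Its main text treats $\kappa$ as a constant. Its supplementary remark on $\kappa$-local gates gives the metric entropy prefactors $2\cdot4^\kappa$ for unitaries and $2\cdot16^\kappa$ for channels. The bounds of Refs. [4, 5] also grow with the number of entries of a gate.

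The lower bound reported in Ref. [2] is $\Omega(\sqrt{T\log((M+1)T)/N})$ for two-qubit gates. We therefore do not claim the necessity of $\log T$ as new. Theorem 2 shows that the factors $4^\kappa$ and $\log T$ are necessary together.

Bu et al. [6] bound Rademacher complexities by matrix norms and resource measures of the gates. Ref. [7] proves PAC-Bayesian bounds for layered channels in terms of the norms and sparsity of the learned parameters. Ref. [8] treats randomized predictors through a Fisher log-determinant. Theorem 1 involves no such quantity.

Sample sizes below the parameter count are known for a single state [9] and a single measurement [10]. In those problems the prediction is linear in the unknown object. In a circuit, the input of each trainable channel depends on the channels before it.

### 2. Related Work on the Techniques

Bounding learning complexity through a one-way message goes back to Ref. [11], and to Ref. [9] for quantum messages. Lemma C.4 is the standard relative-entropy bound on Rademacher averages [12], combined with a matrix moment bound.

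Quantum trajectories are a standard simulation method [13]. The distribution sampled in Lemma C.1 is the Scrooge ensemble [14], whose Gaussian description appears in Ref. [15]. Using two samples in place of rejection sampling is similar in spirit to Ref. [16]. The measurement in Lemma C.2 is probabilistic remote state preparation [17]. Signed decompositions of channels are used in error cancellation [18], and were applied to Rademacher complexity in Ref. [6]. Our contribution is the exact representation in Theorem C.3 and the bounds derived from it.

The proof of Theorem 2 uses classical Riesz products and a short sequence of reflections of the kind used in qubitization [19].

## Appendix B: Auxiliary Lemmata

### 1. Auxiliary Lemmata from Statistical Learning Theory

Below, $s_1,s_2,\dots$ are independent uniform signs. For a QMLM define
$$\mathfrak R_N=\sup_{z_1,\dots,z_N}\mathbb E_s\sup_\alpha\frac1N\sum_{i=1}^Ns_i\,\ell(\alpha;z_i).$$

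**Lemma B.1** (Symmetrization and bounded differences; [20, proof of Theorem 3.3], applied to $\pm\ell$). *We have $\mathbb E\sup_\alpha\operatorname{gen}(\alpha)\le2\mathfrak R_N$. With probability at least $1-\delta$,*
$$\sup_\alpha|\operatorname{gen}(\alpha)|\le2\mathfrak R_N+C_{\rm loss}\sqrt{2\log(2/\delta)/N}.$$

**Lemma B.2** (Covering bound; [1], proof of the gate-sharing corollary and the remark on $\kappa$-local gates). *Every QMLM satisfies $\mathfrak R_N\le C\,C_{\rm loss}\sqrt{d^4T\log(2MT)/N}$.*

**Lemma B.3** (Matrix Rademacher series; [21, Sec. 4]). *Let $A_j$ be Hermitian $D\times D$ matrices with $\|\sum_jA_j^2\|\le v$, and let $Y=\sum_js_jA_j$. For all $\lambda,u>0$,*
$$\mathbb E\operatorname{Tr}e^{\lambda Y}\le De^{\lambda^2v/2},\qquad \Pr[\|Y\|\ge u]\le2De^{-u^2/(2v)}.$$

**Lemma B.4** (Donsker–Varadhan inequality). *For probability measures $\mu,\nu$ and bounded measurable $h$,*
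$$\int h\,d\mu\le\mathrm{KL}(\mu\|\nu)+\log\int e^h\,d\nu .$$

**Lemma B.5** (Anticoncentration). *Let $Y=\sum_{j=1}^un_js_j$ with nonzero integers $n_j$. Then $\Pr[Y=y]\le u^{-1/2}$ for every $y$, and $\Pr[Y^2\ge u/2]\ge1/12$.*

The first claim is due to Erdős [22]. The second is the Paley–Zygmund inequality, using $\mathbb EY^2\ge u$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$.

### 2. Auxiliary Lemmata from Quantum Information Theory

The Choi matrix of a map $\mathcal F$ on $d\times d$ matrices is
$$J(\mathcal F)=\sum_{a,b}\mathcal F(|a\rangle\langle b|)\otimes|a\rangle\langle b| .$$
The map is a channel exactly when $J\ge0$ and $\operatorname{Tr}_1J=I$. Its Choi state is then $J/d$. The completely depolarizing channel $\mathcal D(X)=\operatorname{Tr}[X]\,I/d$ has Choi matrix $I/d$.

**Lemma B.6.** *If $\mathcal E,\mathcal E^0$ are channels at diamond distance $\Delta$, then $\mathcal E=\mathcal E^0+\frac\Delta2\mathcal F_+-\frac\Delta2\mathcal F_-$ for some channels $\mathcal F_\pm$.*

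*Proof.* Assume $\Delta>0$ and let $J=J(\mathcal E-\mathcal E^0)$. By [23, Sec. 4],
$$\Delta/2=\min\{\|\operatorname{Tr}_1Z\|:\ Z\ge0,\ Z\ge J\}.$$
For a minimizer $Z$, put $Z'=Z+\frac Id\otimes(\frac\Delta2I-\operatorname{Tr}_1Z)$. Both $Z'$ and $Z'-J$ are positive semidefinite and have partial trace $\frac\Delta2I$. Dividing them by $\Delta/2$ gives the Choi matrices of $\mathcal F_+$ and $\mathcal F_-$. ∎

## Appendix C: Analytical Results: Details and Proofs

### 1. An Exact Representation of Variational Quantum Circuits

Write $\mathcal{CN}(0,\sigma)$ for the circularly symmetric complex Gaussian law with covariance $\sigma$. For $\phi\ne0$, let $\Pi(\phi)=|\phi\rangle\langle\phi|/\|\phi\|^2$.

**Lemma C.1 (Two Gaussian vectors and one measurement outcome).** *Let $\sigma$ be a density matrix. Draw $\phi_1,\phi_2\sim\mathcal{CN}(0,\sigma)$ and an index $i$ with $\Pr[i]=\sigma_{ii}$, all independently. Set*
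$$\chi=\overline{\langle i|\phi_1\rangle}\,\phi_1+\overline{\langle i|\phi_2\rangle}\,\phi_2 .$$
*Then $\chi\neq0$ almost surely, and $\mathbb E\,\Pi(\chi)=\sigma$.*

*Proof.* Fix $i$ with $\sigma_{ii}>0$ and put $v=\sigma|i\rangle/\sqrt{\sigma_{ii}}$. A vector $\phi\sim\mathcal{CN}(0,\sigma)$ decomposes as
$$\phi=gv+\zeta,\qquad g=\langle i|\phi\rangle/\sqrt{\sigma_{ii}} .$$
Here $g$ is a standard complex Gaussian and $\langle i|\zeta\rangle=0$. Since $\mathbb E[\phi\,\bar g]=v$, the circular Gaussian vector $\zeta$ is independent of $g$. By circular symmetry, $\Pi(\phi)$ has the law of $\Pi(\sqrt w\,v+\zeta)$, where $w=|g|^2$ has density $e^{-w}$. This identity in law holds jointly with $w$.

Decompose $\phi_1,\phi_2$ in the same way and put $w'=|g_1|^2+|g_2|^2$. Then $\chi$ is almost surely a positive multiple of
$$\sqrt{w'}\,v+\zeta',\qquad \zeta'=(\bar g_1\zeta_1+\bar g_2\zeta_2)/\sqrt{w'},$$
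whose $i$-th coordinate is nonzero. Conditionally on $(g_1,g_2)$, the vector $\zeta'$ has the law of $\zeta$. The variable $w'$ has density $w'e^{-w'}$. Comparing the two densities gives
$$\mathbb E[\Pi(\chi)\mid i]=\mathbb E\big[|g|^2\,\Pi(\phi)\big]=\frac{\mathbb E\big[|\langle i|\phi\rangle|^2\,\Pi(\phi)\big]}{\sigma_{ii}} .$$
Multiply by $\sigma_{ii}$ and sum over $i$. Coordinates of $\phi$ with $\sigma_{ii}=0$ vanish almost surely, so the result is $\mathbb E[\|\phi\|^2\Pi(\phi)]=\sigma$. ∎

For a channel $\mathcal F$ with Kraus operators $E_a$, a *Gaussian Kraus operator* is $F=\sum_ag_aE_a$, with independent standard complex Gaussians $g_a$. Viewed as a vector in $\mathbb C^{d^2}$, it has law $\mathcal{CN}(0,J(\mathcal F))$. For every unit vector $\psi\in\mathbb C^d\otimes\mathcal H$,
$$(F\otimes I)\psi\sim\mathcal{CN}\big(0,(\mathcal F\otimes\mathrm{id})(\Pi(\psi))\big).\tag{C1}$$

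To *unravel* a known density matrix $\varrho$ means to select a column of $\sqrt\varrho$ with probability equal to its squared norm, and to normalize it. The resulting vector $\psi$ satisfies $\mathbb E\,\Pi(\psi)=\varrho$.

**Lemma C.2 (One gate).** *Let $m\ge1$ and $q=(1-1/d)^m$. There is a procedure, not depending on the channel $\mathcal F$, that receives*

- *a classical description of a unit vector $\psi\in\mathbb C^d\otimes\mathcal H$,*
- *two independent Gaussian Kraus operators $F_1,F_2$ of $\mathcal F$, and*
- *$m$ copies of the Choi state of $\mathcal F$,*

*and returns a classical description of a unit vector $\psi'$ with*
$$\mathbb E\,\Pi(\psi')=\big(((1-q)\mathcal F+q\mathcal D)\otimes\mathrm{id}\big)(\Pi(\psi)).$$

*Proof.* Write $\psi=\sum_a|a\rangle\otimes X|a\rangle$ with $X:\mathbb C^d\to\mathcal H$. Then $\operatorname{Tr}X^\dagger X=1$, so $X^\dagger X\le I$. Moreover,
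$$\sigma:=(\mathcal F\otimes\mathrm{id})(\Pi(\psi))=(I\otimes X)\,J(\mathcal F)\,(I\otimes X)^\dagger .$$
Measure each Choi state with the POVM that consists of the operators $(I\otimes X)^\dagger|i\rangle\langle i|(I\otimes X)$ and the failure element $I-I\otimes X^\dagger X$. Here $i$ runs over the computational basis of $\mathbb C^d\otimes\mathcal H$. Outcome $i$ has probability $\sigma_{ii}/d$, so failure has probability $1-1/d$.

With probability $q$, all $m$ measurements fail. In that case, unravel $(\mathcal D\otimes\mathrm{id})(\Pi(\psi))$.

Otherwise, the first successful outcome $i$ has law $(\sigma_{ii})_i$ and is independent of $F_1,F_2$. Form $\chi$ as in Lemma C.1 from $\phi_j=(F_j\otimes I)\psi$. Return $\chi/\|\chi\|$, or a fixed unit vector if $\chi=0$. By (C1) and Lemma C.1, the mean projector in this case is $\sigma$. ∎

**Theorem C.3 (Exact representation).** *Consider a QMLM with $Q\ge1$ occurrences of trainable channels in total. There are a probability measure $\nu$ on $(\mathbb C^{d\times d})^{2Q}$ and Hermitian $D\times D$ matrices $A(\mathbf F;z)$, measurable in $\mathbf F$ and of norm at most $eC_{\rm loss}$, with the following property. For every $\alpha$ there are a probability measure $\mu_\alpha$ and a density matrix $\omega_\alpha$ such that*
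$$\ell(\alpha;z)=\int\operatorname{Tr}[\omega_\alpha A(\mathbf F;z)]\,d\mu_\alpha(\mathbf F)\quad\text{for all }z,\tag{C2}$$
$$\mathrm{KL}(\mu_\alpha\|\nu)+\log D\le3d^2Q\log(6Q).\tag{C3}$$

*Proof.* Put $p=1/(6Q)$ and $m=\lceil d\log(6Q)\rceil$. Then $q=(1-1/d)^m\le p$.

*The message.* For each occurrence of a trainable channel $\mathcal E$, let $\mathcal F=(1-p)\mathcal E+p\mathcal D$. Include two fresh Gaussian Kraus operators and $m$ fresh Choi states of $\mathcal F$. Let $\mu_\alpha$ be the product law of the $2Q$ operators, and let $\omega_\alpha$ be the product of the $mQ$ states. Thus $D=d^{2mQ}$. Let $\nu$ be the product of $2Q$ copies of $\mathcal{CN}(0,I/d)$.

*Its cost.* The matrix $J=J(\mathcal F)$ satisfies $\operatorname{Tr}(dJ)=d^2$ and $dJ\ge pI$. Hence
$$\mathrm{KL}\big(\mathcal{CN}(0,J)\,\|\,\mathcal{CN}(0,I/d)\big)=\operatorname{Tr}(dJ)-d^2-\log\det(dJ)\le d^2\log(6Q).$$
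Summing gives $\mathrm{KL}(\mu_\alpha\|\nu)\le2d^2Q\log(6Q)$. Also $m\le1.3\,d\log(6Q)$ and $2\log d\le0.75\,d$, so
$$\log D=2mQ\log d\le d^2Q\log(6Q).$$
This proves (C3).

*The decoder.* Let $\varepsilon=1-(1-p)(1-q)\le1/(3Q)$ and $\gamma=(1+\varepsilon)/(1-\varepsilon)\le1+1/Q$. Applied to $\mathcal F$, Lemma C.2 realizes on average the channel $\tilde{\mathcal E}=(1-\varepsilon)\mathcal E+\varepsilon\mathcal D$, and
$$\mathcal E=\gamma\left(\frac1{1+\varepsilon}\,\tilde{\mathcal E}-\frac{\varepsilon}{1+\varepsilon}\,\mathcal D\right).\tag{C4}$$
The decoder stores a real weight $w$ and a classical description of a unit vector $\psi$ of the whole system, including the reference. It sets $w=1$, unravels $\rho(x)$, and goes through the circuit in order.

- At a fixed channel, it unravels the image of $\Pi(\psi)$ under that channel.
- At a trainable occurrence, with probability $1/(1+\varepsilon)$ it runs Lemma C.2 on the corresponding part of the message and multiplies $w$ by $\gamma$. Otherwise it unravels $(\mathcal D\otimes\mathrm{id})(\Pi(\psi))$ and multiplies $w$ by $-\gamma$.

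Finally it outputs $w\langle\psi|O_z|\psi\rangle$. The modulus of the output is always at most $\gamma^QC_{\rm loss}\le eC_{\rm loss}$.

*Correctness.* Both $\mu_\alpha$ and $\omega_\alpha$ are products. Conditionally on all previous steps, the unused part of the message therefore keeps its original law and state. By (C4), the conditional mean of $w\Pi(\psi)$ after any step is the true channel applied to its value before that step. By linearity and induction, $\mathbb E[w\Pi(\psi)]$ is always the true state of the circuit. The output thus has mean $\ell(\alpha;z)$.

For fixed $\mathbf F$ and $z$, the decoder is a measurement of the Choi registers with finitely many outcomes, and it does not depend on $\alpha$. Define $A(\mathbf F;z)$ as the sum of its POVM elements, weighted by the corresponding outputs. This operator is measurable in $\mathbf F$, has norm at most $eC_{\rm loss}$, and satisfies (C2). ∎

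### 2. Prediction Error Bounds for Quantum Machine Learning Models

#### Fixed architecture and gate-sharing

**Lemma C.4.** *A QMLM with $Q\ge1$ trainable occurrences satisfies*
$$\mathfrak R_N\le eC_{\rm loss}\sqrt{6d^2Q\log(6Q)/N}.$$

*Proof.* Let $\Gamma=3d^2Q\log(6Q)$ and $b=eC_{\rm loss}$. Fix $z_1,\dots,z_N$ and put $Y(\mathbf F)=\sum_is_iA(\mathbf F;z_i)$. For $\lambda>0$, every density matrix $\omega$ satisfies $\lambda\operatorname{Tr}[\omega Y]\le\log\operatorname{Tr}e^{\lambda Y}$. By (C2), Lemma B.4 and (C3),
$$\lambda\sum_is_i\,\ell(\alpha;z_i)\le\int\log\operatorname{Tr}e^{\lambda Y}\,d\mu_\alpha\le\Gamma+\log\int\frac{\operatorname{Tr}e^{\lambda Y}}{D}\,d\nu .$$
The right side does not depend on $\alpha$. By Jensen's inequality and Lemma B.3, its mean over the signs is at most $\Gamma+\lambda^2Nb^2/2$. The choice $\lambda=\sqrt{2\Gamma/(Nb^2)}$ gives $\mathfrak R_N\le b\sqrt{2\Gamma/N}$. ∎

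*Proof of Theorem 1.* Combine Lemmas B.1 and C.4 with $Q=T$, and note that $2e\sqrt6<14$. ∎

*Proof of Theorem 3(a).* If $M\le d^2$, use Lemma C.4 with $Q\le MT$. If $M>d^2$, use Lemma B.2. In both cases conclude with Lemma B.1. ∎

**Remark C.1.** For $Q=1$ the Gaussian operators are unnecessary. The filter $I\otimes X$ of Lemma C.2 turns a Choi state into a physical copy of $\sigma$ with probability $1/d$, and the decoder can run the remaining fixed gates on that copy. Only $\log D=O(d\log d)$ then remains in (C3), so $\mathfrak R_N=O(C_{\rm loss}\sqrt{d\log d/N})$.

#### Mother theorem

*Proof of Theorems 4 and 5.* Fix an architecture with $T$ gates. A *submodel* is specified by a nonempty set $V$ of gates and a set $U$ of occurrences of gates outside $V$. The gates in $V$ stay trainable. Each occurrence in $U$ becomes an independently trainable channel. All other occurrences are frozen at their reference channels.

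Such a submodel has $j=|V|+|U|\le MT$ trainable channels, each used at most $M$ times. There are at most $(2MT)^j$ submodels with a given $j$. Apply Theorem 3(a) to each of them with failure probability
$$\frac{\delta}{2T^2G_T\,(4MT)^j}.$$
The sum of these probabilities over all submodels, architectures and values of $T$ is at most $\delta$. Write
$$a=d^2\min\{M,d^2\}\log(2MT),\qquad \Lambda=\log(2G_T/\delta).$$
With probability at least $1-\delta$, every parameter setting of every submodel then satisfies
$$|\operatorname{gen}|\le C\,C_{\rm loss}\sqrt{(ja+\Lambda)/N}.\tag{C5}$$

Work on this event. Given $\alpha$ and $K$ as in the theorem, let $V$ consist of the $K$ gates that moved most. Expand every occurrence of every other gate by Lemma B.6. The loss is linear in each occurrence. Hence $\ell(\alpha;\cdot)$ is a linear combination of losses of submodels $(V,U)$, with coefficients that do not depend on $z$. The same linear relation holds for the generalization errors.

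For an occurrence $o$, let $\Delta(o)$ be the displacement of its gate. For a given $U$, the absolute values of the coefficients sum to $\prod_{o\in U}\Delta(o)$. Furthermore,
$$\sum_{|U|=u}\ \prod_{o\in U}\Delta(o)\le\frac1{u!}\Big(\sum_{k>K}M\Delta_k\Big)^u\le\frac1{u!}.$$
Using (C5) and $K+u\le K(1+u)$, we obtain
$$|\operatorname{gen}(\alpha)|\le C\,C_{\rm loss}\sqrt{\frac{Ka+\Lambda}{N}}\ \sum_{u\ge0}\frac{\sqrt{1+u}}{u!}.$$
The series is an absolute constant. This proves Theorem 5, and Theorem 4 is the case of one architecture. ∎

### 3. Lower Bounds

#### Reduction to fitting signs

**Lemma C.5.** *Let a QMLM have outputs $f_\alpha(x)$, given by observables of norm at most one, on a set of $n$ inputs. Suppose that for all weights $a_x\ge0$,*
$$\mathbb E_s\sup_\alpha\sum_xa_xs_xf_\alpha(x)\ge c_0\sum_xa_x .\tag{C6}$$
*Let $x$ be uniform, let $y$ be an independent uniform sign, and take $\ell=-yf_\alpha(x)$. Then*
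$$\mathbb E\sup_\alpha\operatorname{gen}(\alpha)\ge\tfrac{c_0}2\min\{1,\sqrt{n/N}\},$$
*and every empirical risk minimizer attains the supremum.*

*Proof.* The expected loss is zero for every $\alpha$, which gives the last claim. We have $\operatorname{gen}(\alpha)=\frac1N\sum_xY_xf_\alpha(x)$, where $Y_x=\sum_{i:x_i=x}y_i$. The law of $(Y_x)_x$ is invariant under sign changes of the coordinates. So (C6) gives
$$\mathbb E\sup_\alpha\operatorname{gen}(\alpha)\ge\frac{c_0}N\sum_x\mathbb E|Y_x| .$$
With $\mu=N/n$, we have $\mathbb EY_x^2=\mu$ and $\mathbb EY_x^4\le\mu+3\mu^2$. Hölder's inequality yields
$$\mathbb E|Y_x|\ge\frac{(\mathbb EY_x^2)^{3/2}}{(\mathbb EY_x^4)^{1/2}}\ge\frac{\mu}{\sqrt{1+3\mu}} .$$
The expected supremum is therefore at least $c_0/\sqrt{1+3N/n}$. ∎

#### Basic models

Most entries of a large unitary are small. We first show that $r$ small angles can still correlate with any pattern of order $r\log r$ signs.

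**Lemma C.6.** *Fix $\tau\in(0,1/6]$. Let $r$ be sufficiently large, $\eta=r^{\tau-1/2}$ and $L=\lfloor\frac\tau4r\log r\rfloor$. There are $\xi_1,\dots,\xi_L\in\{\pm1\}^r$ such that, for every $v\in\mathbb R^L$,*
$$\max_{\theta\in[-\eta,\eta]^r}\sum_jv_j\cos\langle\xi_j,\theta\rangle\ge\tfrac13\|v\|_1 .$$

*Proof.* Let $\theta$ have independent coordinates, each the sum of two independent uniform variables on $[-\eta/2,\eta/2]$. A coordinate has characteristic function
$$\varphi(y)=\Big(\frac{\sin(\eta y/2)}{\eta y/2}\Big)^2\ge0 .$$
It satisfies $1-\varphi(y)\ge c\min\{1,\eta^2y^2\}$. Evaluating the Fourier series of the triangular density at zero gives $\sum_{y\in\mathbb Z}\varphi(y)=2\pi/\eta$. Define
$$\Xi=\sum_{\mathbf n\in\{-2,\dots,2\}^L\setminus\{0\}}\ \prod_{t=1}^r\varphi\Big(\sum_jn_j\xi_{j,t}\Big).$$

Choose the $\xi_j$ independently and uniformly. If $\mathbf n$ has $u$ nonzero entries, its term has mean $(\mathbb E\varphi(Y))^r$, with $Y$ as in Lemma B.5. That lemma gives
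$$\mathbb E\varphi(Y)\le e^{-c\min\{1,\eta^2u\}}\qquad\text{and}\qquad\mathbb E\varphi(Y)\le\frac{2\pi}{\eta\sqrt u}.$$
Use the first estimate for $u\le r^{1-\tau}$, where $r\min\{1,\eta^2u\}\ge ur^\tau$. Use the second for larger $u$. This yields
$$\mathbb E\,\Xi\le\sum_{u\ge1}\big(4Le^{-cr^\tau}\big)^u+5^L\big(2\pi r^{-\tau/2}\big)^r .$$
Since $\frac14\log5<\frac12$, both terms tend to zero as $r\to\infty$. Fix vectors $\xi_j$ for which $\Xi\le1/8$.

Given $v$, choose signs $s_j$ with $s_jv_j=|v_j|$, and form the Riesz product
$$g(\theta)=\prod_j\big(1+s_j\cos\langle\xi_j,\theta\rangle\big)\ge0 .$$
Expand $g$ and $s_j\cos\langle\xi_j,\theta\rangle\,g$ in the exponentials $\exp(i\sum_ln_l\langle\xi_l,\theta\rangle)$ with $|n_l|\le2$. The coefficients at $\mathbf n=0$ are $1$ and $1/2$, respectively. All other coefficients have modulus at most one. Hence
$$\mathbb E_\theta\, g\le1+\Xi\le\tfrac98,\qquad \mathbb E_\theta\big[s_j\cos\langle\xi_j,\theta\rangle\,g\big]\ge\tfrac12-\Xi\ge\tfrac38 .$$
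The $g$-weighted average of $\sum_jv_j\cos\langle\xi_j,\theta\rangle$ is therefore at least $\|v\|_1/3$. ∎

The next lemma turns a matrix element into an almost pure phase, using three trainable gates.

**Lemma C.7.** *Let $U$ be a Hermitian unitary, and let $\psi$ be a unit vector with $\langle\psi|U|\psi\rangle=\sin(\vartheta/2)$ for a real $\vartheta$. Put $Z=2|\psi\rangle\langle\psi|-I$ and $W=(I+iU)/\sqrt2$. Then $W$ is unitary, and*
$$\big|\langle\psi|WZ(iU)ZW|\psi\rangle-e^{i\vartheta}\big|\le|\vartheta|^3/8 .$$

*Proof.* Unitarity follows from $U^2=I$. Let $\gamma=\sin(\vartheta/2)$ and $b=1+2i\gamma$. Then
$$ZW|\psi\rangle=(b-iU)|\psi\rangle/\sqrt2,\qquad\langle\psi|WZ=\langle\psi|(b-iU)/\sqrt2 .$$
Since $(b-iU)^2U=(b^2-1)U-2ib$, the amplitude equals
$$\tfrac i2\big((b^2-1)\gamma-2ib\big)=1-2\gamma^2+2i\gamma(1-\gamma^2)=\cos\vartheta+i\sin\vartheta\cos(\vartheta/2).$$
Its distance from $e^{i\vartheta}$ is $|\sin\vartheta|\,(1-\cos(\vartheta/2))\le|\vartheta|^3/8$. ∎

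*Proof of Theorem 2.* Set $r=\lfloor T/3\rfloor$ and $\tau=(1-\beta)/6$. Take $\eta$, $L$ and $\xi_j$ from Lemma C.6.

*Inputs.* Let $h=d/4\ge2$, and let $k$ be the largest power of two not exceeding $\min\{h,r^\beta\}$. For large $T$ we have $k\ge2$. Split $\{1,\dots,h\}$ into blocks of size $k$. An input is a triple $x=(a,b,j)$, where $a<b$ lie in the same block and $1\le j\le L$. The number of inputs is
$$n=\tfrac12h(k-1)L\ge c_\beta\,d\min\{d,T^\beta\}\,T\log T .$$

*Circuit.* The input state consists of a control qubit in $|+\rangle$, a register holding $x$, and $r$ registers $\mathbb C^2\otimes\mathbb C^h$ in the states
$$\psi_t=|0\rangle\otimes(|a\rangle+\xi_{j,t}|b\rangle)/\sqrt2 .$$
For each $t$, three trainable gates act on the control and register $t$, which together form $\kappa$ qubits. Consecutive gates in this triple are separated by the reflection $2|\psi_t\rangle\langle\psi_t|-I$. The reflection is a fixed gate controlled by the register holding $x$. Leftover trainable gates act on unused qubits. The output $f_\alpha(x)$ is the expectation of Pauli $X$ on the control.

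*Choice of gates.* Let real numbers $v_x$ be given. For each pair $a<b$ in a block, Lemma C.6 provides $\theta^{ab}\in[-\eta,\eta]^r$ with
$$\sum_jv_{(a,b,j)}\cos\langle\xi_j,\theta^{ab}\rangle\ge\tfrac13\sum_j|v_{(a,b,j)}| .\tag{C7}$$
Let $A_t$ be the real symmetric $h\times h$ matrix with entries $\sin(\theta^{ab}_t/2)$ at these pairs and zeros elsewhere.

Replacing any $\theta^{ab}$ by $-\theta^{ab}$ preserves (C7). Make these replacements independently at random. One block of $A_t$ is then a matrix Rademacher series with variance parameter at most $k\eta^2/4\le r^{-4\tau}/4$. By Lemma B.3, the probability that this block has norm above one for some $t$ is at most $2r^2e^{-2r^{4\tau}}$, which is less than one for large $r$. Choosing the signs separately in each block, we may assume that $\|A_t\|\le1$ for all $t$.

The matrix
$$U_t=\begin{pmatrix}A_t&\sqrt{I-A_t^2}\\ \sqrt{I-A_t^2}&-A_t\end{pmatrix}$$
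is a Hermitian unitary, and $\langle\psi_t|U_t|\psi_t\rangle=\sin(\xi_{j,t}\theta^{ab}_t/2)$. Set the three gates on register $t$ to the controlled versions of $W_t$, $iU_t$ and $W_t$, where $W_t=(I+iU_t)/\sqrt2$.

*Conclusion.* When the control is $0$, every $\psi_t$ is left unchanged. Thus $f_\alpha(x)$ is the real part of the product of $r$ amplitudes of the form in Lemma C.7. Each has modulus at most one, so
$$\big|f_\alpha(x)-\cos\langle\xi_j,\theta^{ab}\rangle\big|\le r\eta^3/8\le1/8 .$$
Together with (C7), this gives $\sum_xv_xf_\alpha(x)\ge(\frac13-\frac18)\|v\|_1$. Hence (C6) holds with $c_0=1/5$, and Lemma C.5 completes the proof. ∎

#### Gate-sharing models

*Proof of Theorem 3(b).* Let
$$m=\min\{(d-1)(d^2-1),\ \lfloor M/(6\kappa)\rfloor\}\ge1,\qquad\lambda=M^{-1/2}.$$
Choose a set $\mathcal I$ of $m$ pairs $(u,H)$, where $u\in\{0,1\}^\kappa$ is nonzero and $H$ is a nonidentity Pauli string. An input is $x=(t,\{a,b\},H)$, with $1\le t\le T$ and $(a\oplus b,H)\in\mathcal I$. The number of inputs is
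$$n=Tmd/2\ge c\,T\min\{dM/\kappa,\ d^4\}.$$

Each trainable channel acts on its own $M$ registers, all prepared in $(|a\rangle+|b\rangle)/\sqrt2$. Measure $H$ on the $M$ outputs of channel $t$, with outcomes $o_1,\dots,o_M\in\{\pm1\}$. Define
$$f_\alpha(x)=\mathbb E\sin\Big(\lambda\sum_lo_l\Big).$$
This is the expectation of an observable of norm at most one.

Given uniform signs $s_x$, put
$$Y_t=\sum_{\{a,b\},H}s_{(t,\{a,b\},H)}\;H\otimes\big(|a\rangle\langle b|+|b\rangle\langle a|\big).$$
The squares of the summands add up to $mI$. By Lemma B.3,
$$\Pr[\lambda\|Y_t\|>1]\le2d^2e^{-M/(2m)}\le2d^2e^{-3\kappa}\le\tfrac12 .$$

If $\lambda\|Y_t\|>1$, set $\mathcal E_t=\mathcal D$. Then $f_\alpha(x)=0$ for all inputs with first entry $t$.

Otherwise, $(I+\lambda Y_t)/d$ is positive semidefinite and has partial trace $I$. Let $\mathcal E_t$ be the channel with this Choi matrix. For an input $x$ with first entry $t$, the outcomes $o_l$ are independent with mean $\lambda s_x$. Therefore
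$$s_xf_\alpha(x)=\operatorname{Im}\,(\cos\lambda+i\lambda\sin\lambda)^M .$$
This power has modulus at least $(1-\frac1{2M})^M\ge\frac12$. Its argument $M\arctan(\lambda\tan\lambda)$ lies in $[\pi/4,\pi/2]$, because $\lambda^2\le\lambda\tan\lambda\le\lambda^2\tan1$ and $\tan1<\pi/2$. Hence $s_xf_\alpha(x)\ge1/3$.

For each $t$, the second case has probability at least $1/2$. So (C6) holds with $c_0=1/6$, and Lemma C.5 gives the claim. ∎
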